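# A short proof of the classification of activation functions for invariant neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A layer of a neural network respects a group of symmetries when its activation function, applied to each coordinate, commutes with the representation carried by the layer. Wood and Shawe-Taylor showed that, under a mild hypothesis on the function, this happens in exactly five situations. In this paper we prove their theorem in full from two lemmas of a few lines each. The main step is that two non-zero entries in one row of a matrix force the activation function to be additive up to a constant. The proof assumes neither continuity of the function nor finiteness of the group, and it uses no outside result.

## 1. Introduction

One way to make a feedforward network invariant under a group is to let the group act linearly on every layer, and to require each operation of the network to commute with these actions. For the weights this is a linear condition. For the activation function it is a functional equation, which may have no useful solution.

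Wood and Shawe-Taylor [7, Theorem 2.4] classified the solutions of this equation, and their later study of particular networks is organized around this classification. Their proof takes seven lemmas, a corollary and a case analysis nested three levels deep. Much of it is a search, among the entries and partial row sums of the matrices, for a suitable scaling symmetry of the activation function. We show that this search can be replaced by one substitution.

We first discuss earlier work and fix our terminology. In Section 2 we state and prove the classification. In Section 3 we apply the same method to continuous activation functions, and in Section 4 we give an example; the main proof needs neither of these sections. In Section 5 we conclude with a comparison of the proofs.

### 1.1. Earlier work

The closest work after [7] is that of Pacini, Dong, Lepri and Santin [6]. They treat arbitrary groups and continuous activation functions, and describe their proof as resting on the classification of the multiplicative subgroups of the reals. Their theorem does not contain that of [7], which allows discontinuous functions such as the hard threshold.

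Several special cases have also been treated directly. Godfrey, Brown, Emerson and Kvinge [2] compute the symmetries of a number of standard activation functions. Li, Sha, Yang and Shi [4, Lemma VI.2] deal with $C^2$ functions and with the plain and leaky ReLU. Ông and Bökman [5, Lemma 1] deal with representations that commute with every function.

The ingredients of our proof are not new. The reduction of the equation $f(ax+by+c)=\alpha f(x)+\beta f(y)+\gamma$ to Cauchy's additive equation is classical (see [1, Section 2.2.6] and [3, Section 13.10]), and Lemma 2.3 below is that reduction applied to the rows of a matrix. From [7] we keep the substitution of zero and of coordinate vectors (Lemmas A.5 and A.6 there), the use of a geometric progression (Lemma A.8), and the familiar argument about non-negative inverses (Lemma A.2). Our contribution is to show that, once the classical reduction is made first, the rest of the original argument can be dropped.

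### 1.2. Definitions and notation

Throughout, $\mathcal G$ is any group and $A$ is a representation of $\mathcal G$ by invertible real $n\times n$ matrices. By a *row* or an *entry* of $A$ we mean a row or an entry of one of the matrices $A(g)$. No row is zero. We call $A$

- *monomial* if each row has exactly one non-zero entry (by invertibility, so does each column);
- a *permutation representation* if it is monomial with entries in $\{0,1\}$;
- an *inversion representation* if it is monomial with entries in $\{0,\pm1\}$;
- *unit-row* if each row has sum $1$;
- *positive* if no entry is negative.

A function $\phi:\mathbb R\to\mathbb R$ is *linear* if $\phi(x)=kx$ for some $k$, and *affine* if it is linear plus a constant. It is *semilinear* if, for some $k_1,k_2$, it equals $k_1x$ for $x\ge0$ and $k_2x$ for $x<0$. It is *additive* if $\phi(x+y)=\phi(x)+\phi(y)$ for all $x,y$.

As in [7], we write $\phi\in\Phi$ if, on each of the half-lines $x\ge0$ and $x\le0$, there is at most one slope $a$ for which $\phi(x)=ax$ has infinitely many solutions.

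Given $f:\mathbb R\to\mathbb R$, we put $f_0(x)=f(x)-f(0)$, and we write $\underline f$ for the map that applies $f$ to each coordinate of a vector. We say that $f$ *preserves* $A$ if

$$\underline f(A(g)v)=A(g)\underline f(v)\qquad\text{for all } g\in\mathcal G,\ v\in\mathbb R^n .$$

## 2. The classification

**Theorem 2.1** (Wood and Shawe-Taylor). *Suppose that $f_0\in\Phi$. For $f$ to preserve $A$ it is necessary and sufficient that at least one of the following be true:*

1. *$A$ is a permutation representation;*
2. *$f$ is odd and $A$ is an inversion representation;*
3. *$f$ is affine and $A$ is unit-row;*
4. *$f$ is semilinear and $A$ is positive;*
5. *$f$ is linear.*

### 2.1. Preliminary lemmas

**Definition 2.2.** A real number $t$ is a *multiplier* if $f_0(tx)=tf_0(x)$ for all $x$. We write $T$ for the set of multipliers.

Clearly $0,1\in T$, and we have

$$-1\in T\iff f_0\text{ is odd},\qquad [0,\infty)\subseteq T\iff f_0\text{ is semilinear},\qquad T=\mathbb R\iff f_0\text{ is linear}. \tag{1}$$

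For the forward direction of the last two statements, put $x=\pm1$ in the definition.

Our first lemma holds for every function $f$.

**Lemma 2.3.** *The function $f$ preserves $A$ if and only if all three of the following hold:*

(a) *$f(0)=0$ or $A$ is unit-row;*

(b) *every entry of $A$ lies in $T$;*

(c) *$A$ is monomial or $f_0$ is additive.*

**Proof.** Preservation says that $f(\sum_j a_jv_j)=\sum_j a_jf(v_j)$ for every row $(a_1,\dots,a_n)$ and every $v$. The instances with $v=0$ amount to (a). Given (a), we may subtract these instances, and preservation becomes

$$f_0\Big(\sum_j a_jv_j\Big)=\sum_j a_jf_0(v_j).$$

The instances in which $v$ has a single non-zero coordinate amount to (b). Given (a) and (b), preservation therefore becomes

$$f_0\Big(\sum_j a_jv_j\Big)=\sum_j f_0(a_jv_j). \tag{2}$$

This holds if the row has just one non-zero entry, or if $f_0$ is additive. Conversely, suppose that (2) holds for a row with $a_p,a_q\ne0$ and $p\neq q$. Taking $v_p=x/a_p$, $v_q=y/a_q$ and all other coordinates zero gives $f_0(x+y)=f_0(x)+f_0(y)$. □

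The hypothesis $f_0\in\Phi$ enters only through the second lemma.

**Lemma 2.4.** *If $f_0\in\Phi$, then $T$ is one of $\{0,1\}$, $\{0,\pm1\}$, $[0,\infty)$ and $\mathbb R$.*

**Proof.** If $T$ is neither of the first two sets, it contains some $t\notin\{0,\pm1\}$. Let $x\ne0$ and put $a=f_0(x)/x$. Then $f_0(y)=ay$ at the infinitely many points $y=x,\,t^2x,\,t^4x,\dots$, which all have the sign of $x$. Since $f_0\in\Phi$, the slope $a$ depends only on that sign. Thus $f_0$ is semilinear, with slopes $k_1,k_2$ say, and $[0,\infty)\subseteq T$.

If $T$ also contains some $s<0$, then $k_2s=f_0(s)=sf_0(1)=k_1s$. In that case $f_0$ is linear and $T=\mathbb R$. □

### 2.2. Proof of Theorem 2.1

*Necessity.* Let $f$ preserve $A$, so that (a), (b) and (c) hold. If $T=\mathbb R$, then $f$ is affine, and (a) gives condition 5 or 3.

Otherwise $-2\notin T$ by Lemma 2.4. Hence $f_0$ is not additive, since additivity would give $f_0(-2x)+2f_0(x)=f_0(0)=0$. By (c), $A$ is monomial. If it is also unit-row, we have condition 1. If not, then $f=f_0$ by (a). By (b) and (1), the remaining possibilities $T=\{0,1\}$, $\{0,\pm1\}$ and $[0,\infty)$ then give conditions 1, 2 and 4 respectively.

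*Sufficiency.* We check (a), (b) and (c). Statement (a) holds because $A$ is unit-row under conditions 1 and 3, while $f(0)=0$ under the others. Statement (b) follows in every case from $0,1\in T$ and (1). Statement (c) is immediate except under condition 4.

Under condition 4, the matrices $M=A(g)$ and $N=A(g^{-1})$ have no negative entries. Given $i$, choose $k$ with $N_{ki}>0$, as we may since $N$ is invertible. For $j\ne k$ we have $0=(NM)_{kj}\ge N_{ki}M_{ij}\geq 0$, and so $M_{ij}=0$. Thus $A$ is monomial, and (c) holds here too. □

## 3. Continuous activation functions

Since Lemma 2.3 makes no assumption on $f$, it applies equally well to the class of functions studied in [6]. In this section only, we use two textbook facts: a continuous additive function is linear, and a closed subgroup of the multiplicative group $(0,\infty)$ is trivial, infinite cyclic or the whole group.

**Corollary 3.1.** *Let $f$ be continuous and not affine.*

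1. *If $f(0)\ne0$, then $f$ preserves exactly the permutation representations. If $f(0)=0$, it preserves exactly the monomial representations with entries in $T$.*
2. *The set $T\setminus\{0\}$ is one of*

$$\{1\},\quad\{\pm1\},\quad(0,\infty),\quad\{b^k\},\quad\{\pm b^k\},\quad\{(-b)^k\},$$

*where $b>1$ is fixed and $k$ ranges over the integers.*

**Proof.** The function $f_0$ is not additive, so the first part follows at once from Lemma 2.3.

By Definition 2.2, $T\setminus\{0\}$ is closed under products and inverses, and by continuity $P=T\cap(0,\infty)$ is a closed subgroup of $(0,\infty)$. If $T$ has no negative element, we are done. Otherwise $T\setminus\{0\}=P\cup(-s)P$ for some $s>0$ with $s^2\in P$. Here $P\ne(0,\infty)$, because $T\ne\mathbb R$. If $P=\{1\}$, then $s=1$. If $P=\{c^k\}$ with $c>1$, then $sP$ is $P$ or $\sqrt c\,P$, which gives $\{\pm c^k\}$ or $\{(-\sqrt c)^k\}$ respectively. □

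The first five possibilities give the five families of matrix groups in [6, Theorem 1]. The sixth is not listed there, but the next section shows that it occurs.

## 4. An example

Let $\mathcal G=\{e,g\}$ have order two, and put

$$A(g)=\begin{pmatrix}0&-2\\-\tfrac12&0\end{pmatrix},\qquad f(x)=|x|\sin(\pi\log_2|x|),\qquad f(0)=0 .$$

The function $f$ is continuous. A number $t\ne0$ is a multiplier exactly when

$$\sin(\pi u+\pi\log_2|t|)=\operatorname{sgn}(t)\sin(\pi u)\qquad\text{for all }u\in\mathbb R,$$

that is, when $t$ is an integer power of $-2$. By Lemma 2.3, $f$ preserves $A$, although none of the five conditions of Theorem 2.1 holds. The hypothesis $f_0\in\Phi$ therefore cannot be dropped, nor replaced by continuity. A similar observation, for a positive representation, is made in [6, Section 4].

## 5. Conclusions

We have proved both directions of the theorem of Wood and Shawe-Taylor, for their whole class of activation functions and for every group.

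The saving comes from the substitution $v_p=x/a_p$, $v_q=y/a_q$. In [7] it appears only with $x=y$ and with entries $\pm1$, where it yields the single multiplier $2$. With $x$ and $y$ independent it yields additivity, whatever the sizes and signs of the two entries, and so deals with all non-monomial representations at once. This removes the need for partial row sums, for the group structure of the multipliers (Lemma A.7 of [7]), and for the matrix results A.1 and A.3. It also removes both case analyses of [7], one to find a multiplier outside $\{0,\pm1\}$ and one to find a negative such multiplier.

In contrast with the approach described in [6], the proof in Section 2 involves no limits and no classification of subgroups of the reals. Its first lemma is also an exact criterion for preservation by an arbitrary function, a generality that the theorems of [6] and [7] do not reach.
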